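# The Optimal Error of Multi-State Friedkin–Johnsen Dynamics under Stubborn Attacks on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedkin–Johnsen (FJ) dynamics can protect distributed averaging from stubborn malicious agents. We determine how well it can do so on every connected undirected network of bounded degree. The designer may choose all competition parameters, arbitrary directed convex weights, and any finite number of states per agent. The attacker then corrupts at most $M$ of the $N$ agents with noise of variance $d\ge1$.

For uncorrelated noises, the optimal total error is, up to constant factors, a sum of effective resistances given by a convex program. Up to one logarithm, which is necessary, it is also the largest number of disjoint sets of agents that can be bought with budget $dM$ when a set $A$ costs $|\partial A|^2/|A|$. For colluding attackers, a modified price determines the optimum up to $O(\log^2N)$. In both cases, $O(\log^3N)$ states per agent attain the optimum within a polylogarithmic factor. In contrast, one state per agent with symmetric weights and a common competition parameter loses a power of $N$ on two- and three-dimensional grids.

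## I. Introduction

An agent that averages over a larger part of a network reduces its variance, but also relies on more intermediaries. Classical resilient consensus deals with corrupted intermediaries by discarding extreme values [4]. Its guarantees require the network to be $r$-robust, a property that many sparse networks lack and that is coNP-complete to verify [5].

Ballotta, Como, Shamma and Schenato [1] proposed to measure resilience by a quadratic error, and to reduce it through FJ dynamics [3], in which agents stay partly anchored to their priors. They studied one common competition parameter with fixed symmetric weights. They left open how to choose agent-dependent parameters against unknown attackers, and how to design the topology. Their journal paper [2] examines topology numerically and again leaves heterogeneous competition open.

Behind both questions is a more basic one: how resilient can a given network be made by any choice of competition and trust? We answer it for networks of bounded degree, allowing several states per agent. The answer has the form of a max-flow min-cut theorem: **up to logarithms, the optimal error is the number of disjoint communities whose boundaries the attacker can afford to corrupt.**

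Section II gives the model. Section III proves the electrical formula (Theorem 1), the cut formula (Theorem 2), its version for colluding attackers (Theorem 3), and achievability with few states (Theorem 4). Section IV evaluates the formulas on standard networks. Section V shows that the design class of [1] can be polynomially suboptimal (Theorem 5) and discusses earlier work. Section VI lists open questions.

Our lower bounds concern linear updates with convex weights. They do not apply to nonlinear filtering or detection.

## II. Setup

The network $\mathcal G=(\mathcal V,\mathcal E)$ is connected and undirected, with $N\ge2$ agents and maximum degree $\Delta$. The set of edges leaving $A\subseteq\mathcal V$ is $\partial A$. After orienting the edges, let $B$ be the incidence matrix, so that $Bf$ is the net outflow of a flow $f\in\mathbb R^{\mathcal E}$. Unmarked norms are Euclidean. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

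**Assumption 1 (Priors).** The priors $\theta_i$ are i.i.d., with mean zero and variance one.

Each agent owns finitely many scalar states, one of which is its *output*. A state $a$ of a regular agent $i$ evolves as
$$
x_a(t+1)=\lambda_a\theta_i+(1-\lambda_a)\sum_bW_{ab}x_b(t).\tag{1}
$$

**Assumption 2 (Designs).** We have $\lambda_a\in[0,1]$, the matrix $W$ is row-stochastic, and $W_{ab}>0$ only if the owners of $a$ and $b$ are equal or adjacent. The matrix $[(1-\lambda_a)W_{ab}]$ is Schur stable.

We call such a choice a *design*. Indexing states by time shows that designs include all finite-horizon protocols with prescribed time-varying convex weights and arbitrary memory. Since the weights sum to one, a design cannot exploit the value of the prior mean.

**Assumption 3 (Malicious agents).** The malicious set $\mathcal M$ has at most $M$ elements, where $1\le M<N$. Every state of $m\in\mathcal M$ is fixed at $\theta_m+v_m$. The noises $v_m$ have mean zero and variance $d\ge1$, and are uncorrelated with the priors. They are either *uncorrelated* with each other, as in [1], or *colluding*, meaning arbitrarily correlated.

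Throughout, $D\doteq dM$. Let $\mathcal R=\mathcal V\setminus\mathcal M$, let $\bar\theta_{\mathcal R}$ be the average of the regular priors, and let $x_i$ be the steady-state output of agent $i$. The error of [1] is
$$
e_{\mathcal R}\doteq\mathbb E\sum_{i\in\mathcal R}(x_i-\bar\theta_{\mathcal R})^2 .
$$
For a given design, $e^U$ and $e^C$ denote its worst-case values over uncorrelated and colluding attacks. Thus the attacker knows the design. Their infima over all designs are $e^U_*$ and $e^C_*$.

## III. Optimal Strategies for Resilient Consensus

### A. Walks and Flows

We use the random-walk interpretation of FJ dynamics (see, e.g., [6]). Start at the output state of $i$. At state $a$, stop if its owner is malicious. Otherwise stop with probability $\lambda_a$, and move according to $W$ if not stopped. Let $L^{\mathcal M}_{ij}$ be the probability of stopping at agent $j$. Then
$$
x_i=\sum_jL^{\mathcal M}_{ij}\theta_j+\sum_{m\in\mathcal M}L^{\mathcal M}_{im}v_m .
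$$
The walk with $\mathcal M=\emptyset$ is called *nominal*, and $L\doteq L^\emptyset$. The worst colluding attack makes all $v_m$ equal.

Define $J(\mathcal M)\doteq\sum_{i\in\mathcal V}\mathbb Ex_i^2$, including the malicious agents. In the two models,
$$
J^U(\mathcal M)=\|L^{\mathcal M}\|_F^2+d\sum_i\sum_{m\in\mathcal M}(L^{\mathcal M}_{im})^2,\qquad
J^C(\mathcal M)=\|L^{\mathcal M}\|_F^2+d\sum_i\Big(\sum_{m\in\mathcal M}L^{\mathcal M}_{im}\Big)^2 .
$$
Since $0\le\mathbb E[x_i\bar\theta_{\mathcal R}]\le1/|\mathcal R|$, for $|\mathcal M|\le M$ we have
$$
\Big|e_{\mathcal R}-\sum_{i\in\mathcal R}\mathbb Ex_i^2\Big|\le1,
\qquad J(\mathcal M)\le e_{\mathcal R}+1+(1+d)M\le e_{\mathcal R}+3D.\tag{2}
$$

Let $a_m(i)$ be the expected number of times the nominal walk from $i$ crosses an edge into agent $m$. An *$(n,c,u)$-design* is one with $\|L\|_F^2\le n$ and, for every $m$,
$$
a_m\le a'_m+a''_m,\qquad a'_m,a''_m\ge0,\qquad\|a'_m\|\le c,\qquad\|a''_m\|_1\le u .
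$$

**Lemma 1 (Basic error bounds).**

(a) An $(n,c,0)$-design has $e^U\le1+n+2Dc^2$. An $(n,c,u)$-design has $e^C\le1+n+4D(Mc^2+u)$.

(b) Every design has $e^C\ge e^U\ge\min\{N,D\}/(128\Delta^2)$.

*Proof.* (a) For $i,j\in\mathcal R$ and $m\in\mathcal M$, we have $L^{\mathcal M}_{ij}\le L_{ij}$ and $L^{\mathcal M}_{im}\le a_m(i)$. With (2) and $1+d\le2d$, this proves the first bound. The second follows in the same way from
$$
\Big(\sum_{m\in\mathcal M}L^{\mathcal M}_{im}\Big)^2\le2\Big(\sum_{m\in\mathcal M}a'_m(i)\Big)^2+2\sum_{m\in\mathcal M}a''_m(i),
$$
which holds because the sum on the left is at most one.

(b) Suppose that, for at least $N/2$ agents $i$, the nominal walk ever leaves agent $i$ with probability at most $1/4$. Without attackers, the error is then at least $(N/2)(3/4-1/N)^2\ge N/32$.

Otherwise, at least $N/2$ agents $i$ have a neighbor $m(i)$ that receives the first edge crossing with probability at least $1/(4\Delta)$. A random bipartition shows that, for some bipartition, at least $N/8$ of the arcs $(i,m(i))$ go from the first side to the second. Corrupt the heads of $M$ such arcs, or of all of them if there are fewer. Their tails are distinct and regular, and each has error at least $d/(16\Delta^2)$. ∎

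**Lemma 2 (One state carries a family of paths).** Consider a finite family of directed paths with positive weights. Let $s_j$ and $t_j$ be the weights starting and ending at $j$, and let $f_{jk}$ be the weight using the arc $(j,k)$. There is an almost surely terminating Markov chain on the visited agents which, started from the measure $s$, has terminal measure $t$ and expected arc usage $f$.

*Proof.* Put $o_j=t_j+\sum_kf_{jk}=s_j+\sum_kf_{kj}$. At $j$, stop with probability $t_j/o_j$ and move to $k$ with probability $f_{jk}/o_j$. Stopping is reachable from every visited agent, so the chain terminates. The expected numbers of visits therefore form the unique solution of $y_j=s_j+\sum_ky_kf_{kj}/o_k$. That solution is $y=o$. ∎

A *routing* is a pair of matrices $F\in\mathbb R^{\mathcal E\times\mathcal V}$ and $Q\in\mathbb R^{\mathcal V\times\mathcal V}$ with $BF+Q=I$. Column $i$ of $F$ sends one unit from $i$ to the signed measure in column $i$ of $Q$. Write $F_e$ for row $e$. An *$(n,c,u)$-routing* has $\|Q\|_F^2\le n$ and $F=F'+F''$, where $\|F'_e\|\le c$ and $\|F''_e\|_1\le u$ for all $e$.

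**Lemma 3 (From routings to designs).** An $(n,c,u)$-routing yields an $(n,\Delta c,\Delta u)$-design with at most $N$ states per agent.

*Proof.* Cancel the cycles in column $i$ of $F$, decompose the rest into source-to-sink paths, and keep the paths that start at $i$. Their weight is $(1-Q_{ii})_+$. Scale them down if this exceeds one, and otherwise give the missing weight to the trivial path at $i$.

The resulting path distribution ends at $j$ with probability at most $|Q_{ji}|$ and uses $e$ with probability at most $|F_{ei}|$. Implement it by Lemma 2 in a separate layer of states, and let $i$ output its state in that layer. Then $L_{ij}\le|Q_{ji}|$ and $a_m(i)\le\sum_{e\ni m}|F_{ei}|$. ∎

### B. Optimal Error in the Presence of Uncorrelated Attackers

For edge resistances $r_e>0$, let $\Lambda_r=B\,\mathrm{diag}(r)^{-1}B^\top$ be the Laplacian. Define
$$
\rho(D)\doteq\sup\Big\{\operatorname{tr}(I+\Lambda_r)^{-1}:\ r>0,\ \sum_er_e\le D\Big\}.
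$$
If each agent is joined to ground by a unit resistor, this trace is the sum of the effective resistances from the agents to ground. Clearly $1\le\rho(D)\le N$.

Least squares gives Thomson's principle, with $\delta_i$ the $i$th unit vector:
$$
[(I+\Lambda_r)^{-1}]_{ii}=\min_f\Big\{\|\delta_i-Bf\|^2+\sum_er_ef_e^2\Big\}.\tag{3}
$$
Sum over $i$. The objective is convex in the flows and affine in $r$. By concavity of its minimum, allowing $r_e=0$ does not change the supremum. The minimax theorem then gives
$$
\rho(D)=\min_F\Big\{\|I-BF\|_F^2+D\max_e\|F_e\|^2\Big\},\tag{4}
$$
a convex program of polynomial size.

**Theorem 1 (Electrical formula).** Under Assumptions 1–3,
$$
\Delta^{-2}\rho(dM)\ \lesssim\ e^U_*\ \le\ 3\Delta^2\rho(dM).
$$
The upper bound is attained with at most $N$ states per agent.

*Proof.* For the upper bound, apply Lemmas 3 and 1(a) to a minimizer of (4).

For the lower bound, fix a design and a feasible $r$. Put $r'_e=\min\{r_e,d\}$. This changes at most $M$ edges. By eigenvalue interlacing, each change lowers the trace by at most one, so
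$$
\operatorname{tr}(I+\Lambda_{r'})^{-1}\ge\operatorname{tr}(I+\Lambda_r)^{-1}-M.\tag{5}
$$
Form a random set $S$ by including each $m$ independently with probability $p_m=\max_{e\ni m}r'_e/d$. Then $\mathbb E|S|\le2M$.

The set $S$ may exceed the attacker's budget, but $J^U$ is subadditive. Indeed, partition $S$ into blocks $S_1,S_2,\dots$. For $j\in S_b$ we have $L^S_{ij}\le L^{S_b}_{ij}$, and for $j\notin S$ we have $L^S_{ij}\le L^{S_1}_{ij}$. Hence $J^U(S)\le\sum_bJ^U(S_b)$. Using at most $1+|S|/M$ blocks of size at most $M$, we obtain from (2)
$$
\mathbb EJ^U(S)\le3(e^U+3D).\tag{6}
$$

Fix $i$ and consider the walk from $i$ with the random malicious set $S$. Let $q_j=\mathbb EL^S_{ij}$, and let $h_m$ be its probability of reaching $m$. Reaching $m$ is independent of whether $m\in S$, so $\mathbb E[L^S_{im}\mid m\in S]=h_m$. By Jensen's inequality, agent $i$ contributes at least
$$
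\|q\|^2+d\sum_mp_mh_m^2
$$
to $\mathbb EJ^U(S)$.

Project the walk onto $\mathcal G$, erase its loops, and let $f$ be the expected unit flow along the resulting path. Then $Bf=\delta_i-q$. At each $m$ we have $\max_{e\ni m}|f_e|\le h_m$ and $\sum_{e\ni m}|f_e|\le2h_m$. Thus
$$
\sum_er'_ef_e^2=\frac12\sum_m\sum_{e\ni m}r'_ef_e^2\le d\sum_mp_mh_m^2 .
$$
By (3), $\mathbb EJ^U(S)\ge\operatorname{tr}(I+\Lambda_{r'})^{-1}$. Together with (5) and (6), this gives $\rho(D)\le3e^U+10D$.

Since $\rho(D)\le N$, we may replace $10D$ by $10\min\{N,D\}$. Lemma 1(b) completes the proof. ∎

In particular, on bounded-degree networks the order of $e^U_*$ depends on $d$ and $M$ only through their product.

### C. Optimal Error vs. Topology

For a nonempty set $A$, define its *price*
$$
\pi_M(A)\doteq\frac{\varphi_M(|\partial A|)}{|A|},\qquad\varphi_M(b)\doteq\max\{b,\ b^2/M\}.
$$
Let $\chi_M(D)$ be the largest number of disjoint nonempty sets with total price at most $D$. Since $\mathcal V$ has price zero, $\chi_M(D)\ge1$.

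For uncorrelated attacks, the relevant price is $\pi_1(A)=|\partial A|^2/|A|$, whatever the number of attackers. To see why, suppose the agents in $A$ rely on outside information. Some boundary agent then has average influence of order at least $1/|\partial A|$ on them. Corrupting it causes an error of order at least $d/\pi_1(A)$. If they instead average only among themselves, their total variance is at least one. The next theorem shows that this is essentially the only obstruction.

**Theorem 2 (Cut formula).** For every connected graph and every $D>0$, with $\chi=\chi_1(D)$,
$$
\frac\chi2\ \le\ \rho(D)\ \lesssim\ \chi\log\frac{2N}{\chi}.
$$

*Proof. Lower bound.* Assume $\chi\ge2$, and take disjoint sets $A_1,\dots,A_\chi$ within the budget. Put $r_e=\sum_{a:e\in\partial A_a}|\partial A_a|/|A_a|$, so that $\sum_er_e\le D$.

For $y=\sum_ay_a\mathbf 1_{A_a}$, Cauchy–Schwarz on each boundary edge gives $y^\top\Lambda_ry\le\sum_ay_a^2|A_a|=\|y\|^2$. Thus $\chi$ eigenvalues are at most one. Zero resistances are handled by using $(1-\varepsilon)r_e+\varepsilon D/|\mathcal E|$ and letting $\varepsilon\to0$, since $y$ does not vary across those edges.

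*Upper bound.* Fix a feasible $r$, and let $\nu_1\le\dots\le\nu_N$ be the eigenvalues of $\Lambda_r$. Put $Z(t)=\sum_k\exp(-2\nu_k/t)$. Choose $t\ge1$ to maximize $Z(t)/t$, and call the maximum $\gamma$.

Evaluating $Z$ at $1+\nu_k$ gives $k\lesssim\gamma(1+\nu_k)$. Hence
$$
\operatorname{tr}(I+\Lambda_r)^{-1}\lesssim\sum_{k\le N}\min\{1,\gamma/k\},
$$
and it suffices to prove $\gamma\lesssim\chi$.

*Step 1: a smooth embedding.* The matrix $K=\exp(-\Lambda_r/t)$ is symmetric, nonnegative and stochastic. Let $K_i$ be its columns, $w_i=\|K_i\|$, and $n=\sum_iw_i^2=Z(t)=\gamma t$. We may assume $n\ge24$, since otherwise $\gamma<24$.

The choice of $t$ gives $Z(2t)\le2n$. Using $x\exp(-x)\le1/2$, we get $\operatorname{tr}(K\Lambda_rK)\le tZ(2t)/2\le tn$. By Cauchy–Schwarz,
$$
\sum_{ij\in\mathcal E}\|K_i-K_j\|\le\sqrt{Dtn}.\tag{7}
$$

*Step 2: a random partition.* Define probability vectors $\eta_i(k)=K_{ik}^2/w_i^2$. Following [15], draw a common i.i.d. sequence of uniform pairs $(k,z)\in\mathcal V\times[0,1]$. Label $i$ by the first $k$ for which $z\le\eta_i(k)$. Its label has law $\eta_i$, and
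$$
\Pr(i,j\text{ have different labels})\le\|\eta_i-\eta_j\|_1\le2\Big\|\frac{K_i}{w_i}-\frac{K_j}{w_j}\Big\|\le\frac{4\|K_i-K_j\|}{\max\{w_i,w_j\}},
$$
$$
\Pr(i,j\text{ have the same label})\le\sum_k\min\{\eta_i(k),\eta_j(k)\}\le\frac{(K^2)_{ij}}{w_iw_j}.
$$

For a set $C$, let its *mass* be $\sum_{i\in C}w_i^2$. Let its *variation* be
$$
V(C)=\sum_{ij\in\mathcal E}|w_i\mathbf 1_C(i)-w_j\mathbf 1_C(j)|.
$$
By the second probability bound, the expected sum of squared masses of the label classes is at most $w^\top K^2w\le n$. By the first bound and (7), their expected total variation is at most $9\sqrt{Dtn}$. Markov's inequality gives a partition for which these sums are at most $3n$ and $27\sqrt{Dtn}$.

*Step 3: cheap sets.* Classes of mass at most $6$ have total mass at least $n/2$. Merge them greedily into at least $n/48$ groups, each of mass between $6$ and $12$. Variation is subadditive, so at least $n/96$ groups satisfy $V(C)\lesssim\sqrt{Dt/n}=\sqrt{D/\gamma}$.

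For such a group, let $A_s=\{i\in C:w_i>s\}$. The co-area formula and Minkowski's inequality give
$$
V(C)=\int_0^\infty|\partial A_s|\,ds,\qquad\sqrt6\le\|w\mathbf 1_C\|\le\int_0^\infty\sqrt{|A_s|}\,ds .
$$
Some nonempty $A_s$ therefore has $\pi_1(A_s)\le V(C)^2/6$.

We have found at least $\gamma/96$ disjoint sets, each of price at most $C_0D/\gamma$, for an absolute constant $C_0\ge96$. Thus $\chi\ge\lfloor\gamma/C_0\rfloor$, and $\gamma\le2C_0\chi$. ∎

### D. Optimal Error in the Presence of Colluding Attackers

A *decomposition tree* is a rooted tree whose leaves are the agents. Each tree node is mapped to an agent, with leaves mapped to themselves. Each tree edge $t$ is mapped to a path $P_t$ in $\mathcal G$ joining the images of its endpoints. Let $C_t$ be the set of leaves below $t$, and put $b_t=|\partial C_t|$.

Räcke [17] proved that every connected graph has a distribution over decomposition trees such that
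$$
\mathbb E\sum_{t:\,e\in P_t}b_t\le\alpha\quad\text{for all }e\in\mathcal E,\qquad\text{where }\alpha\lesssim\log N.\tag{8}
$$

**Lemma 4 (Routing against collusion).** There is an $(n,c,u)$-routing with
$$
n\lesssim\chi_M(D)\log N,\qquad D(Mc^2+u)\lesssim\chi_M(D)\log^2N .
$$

*Proof.* Write $\chi=\chi_M(D)$ and $\beta=9(\chi+1)/D$. Process the edges of each tree from the leaves upward. Let $U_t\subseteq C_t$ be the leaves still connected to the lower endpoint of $t$. Delete $t$ if $|U_t|>\beta\varphi_M(b_t)$.

The sets $U_t$ of deleted edges are nonempty and disjoint. The deleted edges form a forest under ancestry. We count them according to their children in this forest.

- If $t$ has no child, then $U_t=C_t$. If it has exactly one child $t'$ and $b_{t'}\le2b_t$, then $U_t=C_t\setminus C_{t'}$ and $|\partial U_t|\le3b_t$. In both cases $\pi_M(U_t)<9/\beta$, so there are at most $\chi$ such edges in total.
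- Edges with at least two children are no more numerous than edges with none.
- Every remaining edge has one child $t'$, and $b_t<b_{t'}/2$. Such edges form chains of length $O(\log N)$, at most one above each edge already counted.

Hence the deletions partition the leaves into $O(\chi\log N)$ pieces.

Route each agent through the tree to the uniform distribution on its piece, map the flow to $\mathcal G$, and average over the trees. The matrix $Q$ is an average of projections of rank $O(\chi\log N)$, which bounds $n$.

Consider a surviving edge $t$ in the component of a piece $\Pi$. As a function of the source, its upward flow is $\mathbf 1_{U_t}-(|U_t|/|\Pi|)\mathbf 1_\Pi$. This vector has Euclidean norm at most $\sqrt{|U_t|}$ and $\ell_1$ norm at most $2|U_t|$.

If $b_t\ge M$, the first bound is at most $b_t\sqrt{\beta/M}$, and we assign the flow to $F'$. Otherwise the second is at most $2\beta b_t$, and we assign it to $F''$. By (8), we may take $c=\alpha\sqrt{\beta/M}$ and $u=2\alpha\beta$. ∎

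**Theorem 3 (Cut formula under collusion).** Under Assumptions 1–3,
$$
\Delta^{-2}\chi_M(dM)\ \lesssim\ e^C_*\ \lesssim\ \Delta^2\chi_M(dM)\log^2N .
$$

*Proof.* The upper bound follows from Lemmas 4, 3 and 1(a).

For the lower bound, fix a design and $\chi=\chi_M(D)$ disjoint sets within the budget. If $\chi\le4M$, then $\chi\le4\min\{N,D\}$ and Lemma 1(b) applies. Assume $\chi>4M$.

Call a set $A$ *open* if the nominal walk from a uniformly chosen agent of $A$ leaves $A$ with probability at least $1/2$. If $A$ is not open, Cauchy–Schwarz gives $\sum_{i,j\in A}L_{ij}^2\ge1/4$. So if at least half of the sets are not open, then $J^C(\emptyset)\ge\chi/8$.

Otherwise, at least $\chi/4>M$ open sets have price at most $4D/\chi$. Put $k_A=\min\{|\partial A|,M\}\ge1$, so that $\pi_M(A)=|\partial A|^2/(k_A|A|)$. Choose a subfamily with $M/2\le\sum_Ak_A\le M$. To do so, take a single set with $k_A\ge M/2$ if there is one, and otherwise add sets greedily.

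For each chosen $A$, corrupt the outer endpoints of its $k_A$ most likely first-exit edges. The walk from a uniform agent of $A$ then meets $\mathcal M$ with probability at least $k_A/(2|\partial A|)$. Therefore
$$
J^C(\mathcal M)\ge d\sum_A\frac{|A|k_A^2}{4|\partial A|^2}=d\sum_A\frac{k_A}{4\pi_M(A)}\ge\frac\chi{32}.
$$
In both cases, (2) and $\chi\le N$ give $\chi\le32e^C+96\min\{N,D\}$. Apply Lemma 1(b). ∎

**Remark 1 (Adaptive attackers).** Suppose malicious agents send arbitrary values in $[-\sqrt d,\sqrt d]$, depending on the time, the recipient and all priors. By monotonicity of (1),
$$
\limsup_{t\to\infty}|x_i(t)|\le\Big|\sum_{j\in\mathcal R}L^{\mathcal M}_{ij}\theta_j\Big|+\sqrt d\sum_{m\in\mathcal M}L^{\mathcal M}_{im}.
$$
Our upper bounds for colluding attacks therefore hold for these attacks too, up to a constant factor.

### E. Reducing the Number of States

Lemma 3 gives every agent its own copy of the network. We now let all agents share a few copies, by adapting the cut-matching game of Khandekar, Rao and Vazirani [16]. The following lemma, proved in the Appendix, supplies one stage of the construction. Put $\ell=16\log N$.

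**Lemma 5 (One mixing stage).** Suppose an $(n,c,u)$-routing exists. Let $K$ be doubly stochastic, with columns $K_j$ and $w_j=\|K_j\|$. Choose $\omega>0$ to maximize $\mu=\omega^2|\{j:w_j\ge\omega\}|$. If $\mu>5\cdot10^7n$, there is a weighted family of directed paths with acyclic union such that:

(a) its total weight is at least $\mu/(75\omega^2)$, and the paths having a given agent as an endpoint weigh at most $1/2$;

(b) every endpoint has $w_j<2\omega$, and $\|K_j-K_k\|^2\ge0.81\,\omega^2/\ell$ whenever $j$ starts some path and $k$ ends some, possibly different, path;

(c) every edge carries weight at most $(c\sqrt\ell/\omega+u)/3$.

**Theorem 4 (Few states suffice).** Under Assumptions 1–3, for each attack model there is a time-invariant design with $O(\log^3N)$ states per agent satisfying, respectively,
$$
e^U\lesssim\Delta^2\rho(dM)\log^7N,\qquad e^C\lesssim\Delta^2\chi_M(dM)\log^9N .
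$$

*Proof.* Fix an $(n,c,u)$-routing. We build the nominal walk in stages. Let $K_{ij}$ be the probability that the walk from $i$ is at $j$ after the stages built so far. Initially $K=I$.

*Adding a stage.* While $\mu>5\cdot10^7n$, take the paths from Lemma 5, with starting weights $s_j$ and ending weights $t_j$. By (b), no agent is both a start and an end. Lemma 2 gives a forward chain for these paths and a backward chain for their reversals.

A walk at $j$ runs the forward chain with probability $s_j$, runs the backward chain with probability $t_j$, and otherwise stays put. The resulting transition matrix $P$ is doubly stochastic and has $P_{jj}\ge1/2$. Replace $K$ by $KP$.

Each stage needs three states per agent: one for this choice and one for each chain. When a chain terminates, the walk passes to the next stage. After the last stage it enters a state with $\lambda=1$, and all other states have $\lambda=0$. Thus $L$ is the final $K$.

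*Number of stages.* Put $\Phi=\|K\|_F^2$. The $k$th largest $w_j^2$ is at most $\mu/k$, so $\Phi\le\mu(1+\log N)$. Applying the variance identity to each column of $KP$ gives
$$
\Phi-\|KP\|_F^2=\frac12\sum_{k,j,j'}P_{jk}P_{j'k}\|K_j-K_{j'}\|^2\ge\frac12\sum_{j\ne k}P_{jk}\|K_j-K_k\|^2 .
$$
By (a) and (b), the right-hand side is $\gtrsim\mu/\ell\gtrsim\Phi/\ell^2$. Since $1\le\Phi\le N$, the construction stops after $O(\ell^3)$ stages. At that point $\|L\|_F^2\lesssim n\ell$.

*Influence of an attacker.* In one stage, let $H_{jm}$ be the expected number of crossings into $m$ for a walk that begins the stage at $j$. The stage contributes $\sum_jH_{jm}K_j$ to $a_m$. By Lemma 2 and (c),
$$
\sum_jH_{jm}\le\frac\Delta3\Big(\frac{c\sqrt\ell}\omega+u\Big).
$$
The contribution has $\ell_1$ norm $\sum_jH_{jm}$. By (b), its Euclidean norm is at most $2\omega\sum_jH_{jm}$. If $u\omega\le c\sqrt\ell$, the Euclidean norm is at most $2\Delta c\sqrt\ell$. Otherwise the $\ell_1$ norm is at most $\Delta u$.

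Summing over the stages, we obtain an $\big(O(n\ell),\,O(\Delta c\,\ell^{7/2}),\,O(\Delta u\,\ell^3)\big)$-design. Apply Lemma 1(a), using the routing from (4) for $e^U$ and the routing from Lemma 4 for $e^C$. ∎

**Remark 2 (Three stored values).** The stages can also be executed one at a time, starting with the last. Each chain is acyclic, so it settles within $N$ steps. This gives the same outputs with three stored numbers per agent and $O(\log^3N)$ changes of the weights.

## IV. Examples

In this section constants may depend on $\Delta$, the grid dimension and the spectral gap. Grids have side length a power of two.

**Corollary 1 (Standard topologies).** For $1\le D\le N$, the two indices have the following orders.

| Network | $\rho(D)\asymp e^U_*$ | $\chi_M(D)$ |
|---|---|---|
| Any tree of bounded degree | $\sqrt{DN}$ | $\sqrt{DN}$ |
| Two-dimensional grid | $D\log(2N/D)$ | $D\min\{M,(N/D)^{1/3}\}$ |
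| Grid of dimension $k\ge3$ | $D$ | $D\min\{M^{1/(k-1)},(N/D)^{1/(k+1)}\}$ |
| Expander of bounded degree | $D$ | $D$ |

*Proof.* Singletons show that $\chi_M(D)\ge\chi_1(D)\gtrsim D$, and hence $\rho(D)\gtrsim D$.

*Trees.* By repeatedly cutting off minimal subtrees of size at least $z=\lceil\sqrt{N/D}\,\rceil$, partition the tree into connected pieces of size $\asymp z$. Routing each agent to the uniform distribution on its piece gives $\rho\lesssim N/z+Dz$ in (4). At least half of the pieces have at most four boundary edges, so $\chi_1\gtrsim\sqrt{DN}$. Conversely, $n\ge2$ disjoint sets cost at least $\sum_A1/|A|\ge n^2/N$.

*Expanders.* Let $g$ be the spectral gap of $BB^\top$. The routing $F=B^\top(BB^\top)^+$ gives $\rho\le1+2D/g^2$. Every set of size at most $N/2$ has price at least $g/2$, so $\chi_M\lesssim D$.

*Grids.* Route each agent through the uniform distributions on its successive dyadic cubes, up to side $z$. Spreading along one coordinate at a time, the step to side $2^s$ puts flow $O(2^{-s(k-1)})$ on each edge of that cube. Group the sources by the smallest dyadic cube that contains both the source and $e$. This gives
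$$
\|Q\|_F^2=N/z^k,\qquad\|F_e\|^2\lesssim\sum_{2^s\le z}2^{s(2-k)} .
$$
Taking $z^k\asymp N/D$ proves the upper bounds on $\rho$. For $k=2$ and uniform resistances $D/|\mathcal E|$, the $j$th eigenvalue is $O(j/D)$, which proves the matching lower bound.

By grid isoperimetry, a set of size $v\le N/2$ has price
$$
\gtrsim\max\{v^{-1/k},\ v^{1-2/k}/M\}\ge M^{-1/(k-1)}.
$$
Also, half of any $n$ disjoint sets have size at most $2N/n$. These two facts give the upper bounds on $\chi_M$. They are attained by cubes of side $\asymp\min\{M^{1/(k-1)},(N/D)^{1/(k+1)}\}$. ∎

On the two-dimensional grid, $\chi_1(D)\asymp D$. The logarithm in Theorem 2 is therefore necessary.

**Remark 3 (Topology design).** Against uncorrelated attackers, a three-dimensional grid already has the best order of error possible at bounded degree. Against a colluding set of polynomial size with $dM\le N^{1-\varepsilon}$, an expander is polynomially better than a grid of any fixed dimension.

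## V. Comparison with Existing Literature

We first compare the optimum with the class of [1], in which every agent has one state, $\lambda$ is common, and $W$ is symmetric.

**Theorem 5 (Symmetric designs lose a power of $N$).** Consider the grid of dimension $k\in\{2,3\}$, with $M=1$ and $d\ge1$. Every design with one state per agent, symmetric $W$ and a common $\lambda\in(0,1]$ satisfies
$$
1+e^U\gtrsim N^{(4-k)/(4+3k)}.
$$

*Proof.* Put $\Lambda=\frac{1-\lambda}\lambda(I-W)$ and $G_s=(I+s\Lambda)^{-1}$ for $0<s\le1$. Then $G_1=L$, and $G_s$ is the nominal matrix for the same $W$ and another competition parameter.

The corresponding walk from $i$ reaches $m$ with probability $h^s_{im}=(G_s)_{im}/(G_s)_{mm}$. Since $G_s$ is symmetric and stochastic,
$$
\sum_ih^s_{im}=\frac1{(G_s)_{mm}}=\min_{y:\,y_m=1}y^\top(I+s\Lambda)y,\tag{9}
$$
and the minimizer is $y=h^s_{\cdot m}$.

Let $\kappa=\max_m\|h^1_{\cdot m}\|^2\in[1,N]$. Attacking a single agent shows $\kappa\le1+e^U$. Attacking none shows $\|L\|_F^2\le1+e^U$.

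Take $s=\sqrt{\kappa/N}$ and test (9) with $h^1_{\cdot m}$. This gives
$$
\sum_ih^s_{im}\le\kappa+s\sum_ih^1_{im}\le\kappa+s\sqrt{N\kappa}=2\kappa .
$$
Let $Y_i$ be the number of distinct agents visited by the $G_s$ walk from $i$. By the Markov property,
$$
\sum_i\mathbb EY_i^2\le2\sum_{i,m,m'}h^s_{im}h^s_{mm'}\le8\kappa^2N .
$$
The Euclidean displacement of this walk is at most $Y_i$.

We have $I-G_1\preceq s^{-1}(I-G_s)$. Applying this to the coordinate functions yields
$$
\sum_{i,j}L_{ij}\|i-j\|^2\le\frac1s\sum_{i,j}(G_s)_{ij}\|i-j\|^2\le8\kappa^{3/2}N^{3/2}.
$$
Put $\sigma^2=16\kappa^{3/2}N^{1/2}$. The pairs at distance at most $\sigma$ carry at least $N/2$ of the total mass of $L$, and there are at most $N(3\sigma)^k$ of them. Hence
$$
\|L\|_F^2\ge\frac N{4(3\sigma)^k}\gtrsim N^{1-k/4}\kappa^{-3k/4}.
$$
Bounding both $\kappa$ and $\|L\|_F^2$ by $1+e^U$ proves the claim. ∎

For $d=M=1$, the errors in this class are thus $\Omega(N^{1/5})$ in dimension two and $\Omega(N^{1/13})$ in dimension three. The optima are $\Theta(\log N)$ and $\Theta(1)$. Theorem 4 achieves polylogarithmic error in both cases.

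Other work on resilience gives guarantees of a different kind. Filtering [4] and clipping [7], [8] tolerate unbounded attacks under robustness or spectral conditions. Our results assume attacks of bounded intensity and apply to every connected topology. Recent FJ work considers susceptibility optimization for the wisdom of crowds [9] and stubborn attackers in agentic networks [10]. We know of no earlier characterization of the optimal worst-case error over FJ designs on general networks.

Several ingredients have well-known precedents:

- Electrical descriptions of equilibria with given reversible weights appear in [6], and Laplacian traces govern the coherence of noisy consensus [11]. In Theorem 1 the resistances represent the attacker's strategy, and the bound covers all directed designs.
- The passage between random paths and flows is classical [12], as is adding states to a Markov chain in order to implement flows [13].
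- The ratio $|A|/|\partial A|^2$ appears in the two-point resistance bound of Benjamini and Kozma [14].
- The proof of Theorem 2 follows the localization strategy of higher-order Cheeger inequalities [18]. It uses heat-kernel traces in the spirit of [19] and the rounding of [15].
- Theorem 3 relies on [17], and the potential argument in Theorem 4 comes from [16].

## VI. Conclusion and Future Research

On bounded-degree networks, the best resilience obtainable from competition and convex weights is determined by cuts, up to logarithmic factors. For uncorrelated attackers, a convex program determines it up to constants. In both attack models, polylogarithmically many states per agent come within a polylogarithmic factor of it.

Three questions remain. First, we have not determined the optimum with exactly one state per agent and time-invariant directed weights. Our lower bounds apply there, but our constructions use more states. Second, the logarithmic exponents in Theorems 3 and 4 are not optimized, and the designs are computed centrally. Third, our bounds lose powers of $\Delta$, so networks with hubs need a different analysis.

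## Appendix: Proof of Lemma 5

Let $U=\{j:w_j\ge\omega\}$, so that $\mu=\omega^2|U|$. Call $j$ *heavy* if $w_j\ge2\omega$, and *light* otherwise. By the choice of $\omega$, there are at most $|U|/4$ heavy agents.

Let $g$ be a standard Gaussian vector in $\mathbb R^N$. For light $j$, let $z_j$ be $\langle g,K_j\rangle$ clipped to $[-\omega,\omega]$. For heavy $j$, put $z_j=0$.

The operator norm of $K$ is at most one, so the map $g\mapsto z$ is odd and $1$-Lipschitz. The Gaussian Poincaré and concentration inequalities [20] then give, for every nonzero vector $f$,
$$
\mathbb E\langle f,z\rangle^2\le\|f\|^2,\qquad\Pr\big(|\langle f,z\rangle|>\sqrt\ell\,\|f\|\big)\le2\exp(-\ell/2)=2N^{-8}.
$$

Put $q=Qz$, and consider four events:

1. At least $|U|/20$ agents of $U$ have $z_j=\omega$.
2. $\|q\|^2\le50n$.
3. $|(F'z)_e|\le c\sqrt\ell$ for all edges $e$.
4. $|\langle g,K_j-K_k\rangle|\le\sqrt\ell\,\|K_j-K_k\|$ for all $j,k$.

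Each light agent of $U$ has $z_j=\omega$ with probability at least $0.158$. The expected fraction of such agents in $U$ is therefore at least $0.118$, and event 1 has probability at least $0.068$. Event 2 fails with probability at most $0.02$. Events 3 and 4 each fail with probability at most $N^{-6}\le1/64$. We can thus fix $g$ for which all four hold. Note that $\|q\|^2\le10^{-6}\omega^2|U|$.

The flow $Fz$ has net outflow $y=z-q$ and magnitude at most $c\sqrt\ell+u\omega$ on every edge. Cancel its cycles and decompose the remainder into paths from $\{y>0\}$ to $\{y<0\}$.

Call $j$ *exceptional* if $|q_j|>\omega/10$. There are at most $10^{-4}|U|$ exceptional agents. Keep the paths that start at a nonexceptional agent with $z_j=\omega$ and end at a light nonexceptional agent.

The paths with an admissible start weigh at least $0.9(0.05-10^{-4})\omega|U|$. At most $|U|$ agents are heavy or exceptional, and $z$ vanishes on heavy agents. The paths ending at such agents therefore weigh at most
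$$
10^{-4}\omega|U|+\sqrt{|U|}\,\|q\|\le0.0011\,\omega|U| .
$$
Hence the kept paths weigh at least $\omega|U|/25$.

Divide their weights by $3\omega$. Every kept endpoint has $|y_j|\le1.1\,\omega$, so (a) and (c) follow.

Finally, all endpoints are light. A start $j$ has $\langle g,K_j\rangle\ge\omega$. An end $k$ has $z_k=y_k+q_k<\omega/10$, and so $\langle g,K_k\rangle<\omega/10$. Event 4 now gives (b). ∎
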